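# Optimal Age of Gossip in Degree-Constrained Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how fresh a Poisson gossip network can be when every node has at most $d$ neighbors. A source generates versions at rate one and sends them to each of $n$ nodes at rate $1/n$. Each node divides a gossip rate of at most one among its neighbors, in arbitrary fixed proportions. For $3\le d\le n-1$, we prove that every such network has average version age at least
$$\frac{d}{d-2}\log n+\gamma_d-o(1),$$
where $\gamma_d$ is an explicit constant. When $dn$ is even, uniform gossip on a random $d$-regular graph attains this value up to $o(1)$, asymptotically almost surely. Thus no choice of topology and rates beats the random regular graph by even an additive constant. For fixed $d$ we also show that, in any network within $o(\log\log n)$ of the optimum, almost every node has $d$ links of almost equal total rate.

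## 1 Introduction

A device in a peer-to-peer or sensor network can maintain only a limited number of connections. A designer who wants the devices to hold fresh information must decide which connections to create and how often to use each one. We study this problem for the version age of information, which counts how many versions a node lags behind a source.

Yates [2] showed that the version age is logarithmic on the complete graph $K_n$ and linear on the empty graph. Rings and grids were studied in [3, 4], and the survey [6] asks for the general relation between connectivity and freshness. Maranzatto [1] considered graphs between the two extremes and found that random $d$-regular graphs have age $\Theta(\log n)$ for fixed $d\ge3$. Maranzatto and Michelen [5] identified the age with a first passage time. They used this to determine the age of uniform gossip on bounded-degree graphs, up to factors depending on the degree.

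This paper asks for the *best possible* average age at each degree, over all topologies and all rates. We find it up to an additive $o(1)$, from cubic graphs to $K_n$. The random regular graphs of [1] turn out to be optimal.

Spreading on random regular graphs is itself well understood. For fixed $d$, the passage times and epidemic curve are known [7, 8], and Dey and Kim [9] treat large classes of high-degree graphs. Our upper bound is a version of these results for the mean age, valid at every degree. For synchronous push, Fountoulakis and Panagiotou [10] found the broadcast time of random regular graphs. Elsässer and Sauerwald [11] gave first-order lower bounds for regular graphs with uniform neighbor choice. Among bounds for arbitrary rates, the closest to ours is that of Fibich and Levin [13]. They show that networks with equal incoming rates spread no faster than the mean-field Bass curve, a bound that does not depend on the degree.

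Our main contribution is the lower bound, which faces two obstacles. First, with non-uniform rates a packet can spread exponentially faster than on the $d$-regular tree. This happens, for example, inside a $(d-1)$-ary tree directed away from its root. We overcome this with an $\ell^d$ inequality for the non-backtracking generator. Second, the additive constant depends on both the random start of the spread and its final saturation, so both must be controlled in an arbitrary network. We also use the message-passing bound of Karrer and Newman [12]. The theorems are stated in Section 3.

## 2 System Model and Background

### 2.1 Version Age of Information

A *network* on $\mathcal N=\{1,\dots,n\}$ is a nonnegative matrix $P=(p_{xy})$ with zero diagonal and $\sum_y p_{xy}\le1$ for all $x$. Node $x$ sends its version to $y$ at rate $p_{xy}$, and $y$ keeps the newer of the two. The source creates versions at rate $1$ and sends to each node at rate $1/n$. All of these Poisson processes are independent. In the notation of [1] we have set $\lambda=\lambda_e=1$; other values multiply all ages by $\lambda_e/\lambda$.

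A *link* is a pair $\{x,y\}$ whose *rate* $c_{xy}=p_{xy}+p_{yx}$ is positive, and an *arc* is an oriented link. A network has *degree at most $d$* if every node lies in at most $d$ links. *Uniform gossip* on a graph is the network with $p_{xy}=1/\deg(x)$ for adjacent $x,y$.

Let $v(S)$ be the limiting mean version age of the freshest node in $S$. Yates [2] proved that
$$v(S)=\frac{1+\sum_{x\notin S}p_x(S)\,v(S\cup\{x\})}{|S|/n+\sum_{x\notin S}p_x(S)},\qquad p_x(S)=\sum_{y\in S}p_{xy}.\tag{1}$$
The *average version age* is $\bar v(P)=\frac1n\sum_y v(\{y\})$.

Give each arc, and each connection from the source, an independent exponential delay with the corresponding rate. By [5, Theorem 2], $v(\{y\})$ is the mean first passage time from the source to $y$. Let $I_t$ be the set of nodes reached, or *informed*, by time $t$. Then
$$\bar v(P)=\int_0^\infty(1-\rho_P(t))\,dt,\qquad \rho_P(t)=\frac{\mathbb E|I_t|}{n}.$$
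In steady state, $\rho_P(t)$ is the expected fraction of nodes whose information is at most $t$ time units old.

### 2.2 Unfolding a Network

All *walks* in this paper follow links and are non-backtracking. For a node $x$, define a branching process $\mathcal T^x_t$ whose particles are the walks from $x$. A particle is located at the endpoint of its walk. The trivial walk, called the root, is born at time $0$. Once a walk ending at $y$ is born, its extension to $z$ is born after an independent exponential delay of rate $p_{yz}$.

Start an independent copy of $\mathcal T^x$ whenever the source sends to $x$. Let $\mathcal Z_t$ be the set of all particles born by time $t$, and let $\nu_t(B)$ be the expected number located in $B\subseteq\mathcal N$.

Call a particle *real* if it is a root or has a real parent, and no real particle occupies its location when it is born. The locations of real particles evolve exactly as $I_t$, because the omitted backtracking transmissions go to informed nodes. We use this coupling throughout. In particular,
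$$|I_t|\le|\mathcal Z_t|,\qquad \mathbb E|I_t\cap B|\le\nu_t(B).$$

We next recall the message-passing equations, as in [12]. Mark each particle located at $z$ after an independent delay from its birth, which exceeds $s$ with probability $e^{-\sigma_z(s)}$. Let $e^{-h_x(t)}$ be the probability that $\mathcal T^x$ has no mark by time $t$. Let $e^{-\ell_{xy}(t)}$ be the same probability for the branch of walks that begin with the arc $xy$. The branches are independent, and conditioning on the first delay of a branch gives
$$h_x=\sigma_x+\sum_y\ell_{xy},\qquad \dot\ell_{xy}=p_{xy}b_{xy},\qquad b_{xy}=1-e^{-h_y+\ell_{xy}+\ell_{yx}},\tag{2}$$
with $\ell(0)=0$. Here $b_{xy}\ge0$, since removing the first delay can only make marks occur earlier.

The same construction for the transposed matrix, with arcs written in their original direction, gives
$$h_y=\sigma_y+\sum_x\ell_{xy},\qquad \dot\ell_{xy}=p_{xy}b_{xy},\qquad b_{xy}=1-e^{-h_x+\ell_{xy}+\ell_{yx}}.\tag{3}$$
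Suppose each node $z$ is informed from outside at an independent time with tail $e^{-\sigma_z}$. Exploring passage times backwards from $y$ produces the real particles of the transposed process. Hence the functions in (3) satisfy
$$\mathbb P[y\text{ is uninformed at time }t]\ge e^{-h_y(t)}.\tag{4}$$

### 2.3 Random Regular Graphs

For $dn$ even, $G(n,d)$ is a uniformly random simple $d$-regular graph on $\mathcal N$, equipped with uniform gossip. An event holds asymptotically almost surely (a.a.s.) if its probability tends to $1$.

For $3\le d\le n/2$, a.a.s. all adjacency eigenvalues but the largest are $O(\sqrt d)$ in absolute value [15, 16]. Taking complements extends this to all $d\ge3$. For fixed $d$ they are a.a.s. at most $2\sqrt{d-1}+o(1)$ [14]. The standard spectral bound on edge boundaries therefore shows that a.a.s.
$$\frac{|\partial S|}{d}\ge\max\Big\{\frac1{20},\,1-\frac C{\sqrt d}\Big\}\frac{|S|(n-|S|)}{n}\quad\text{for all }S\subseteq\mathcal N.\tag{5}$$

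## 3 Notation and Summary of Results

Throughout, $d\ge3$ and logarithms are natural. Constants $C$ are absolute unless a dependence is indicated. Put
$$\alpha=1-\frac2d,\qquad a=\frac1\alpha=\frac d{d-2},\qquad t_*=a\log n,$$
$$F(z)=1-(1+z)^{-a},\qquad \Psi(z)=\exp\Big(-a\int_0^z\frac{F(u)}u\,du\Big).$$
Let $W$ be a Gamma variable with shape $a$ and mean $1$, so that $\mathbb Ee^{-azW}=1-F(z)$. Then
$$H_d(\tau)=1-\mathbb E\,\Psi(We^{\alpha\tau})$$
is a $1$-Lipschitz distribution function on $\mathbb R$. Since $1-9z\le\Psi(z)\le1/(1+z)$, both of its tails decay exponentially, uniformly in $d$. Its mean is
$$\gamma_d=a\Big(\log a-\psi(a)+\int_0^\infty\frac{\Psi(z)-\mathbf 1_{z<1}}z\,dz\Big),\tag{6}$$
where $\psi$ is the digamma function. Numerically $\gamma_3\approx-7.43$ and $\gamma_4\approx-2.96$. As $d\to\infty$, $\gamma_d$ tends to Euler's constant.

**Theorem 1.** As $n\to\infty$, uniformly over $3\le d\le n-1$ and networks $P$ of degree at most $d$,
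$$\bar v(P)\ge\frac d{d-2}\log n+\gamma_d-o(1).$$
Moreover, $\rho_P(t)\le H_d(t-t_*)+o(1)$ uniformly in $t\ge0$.

**Theorem 2.** Let $3\le d=d(n)\le n-1$ with $dn$ even. Then a.a.s.
$$\bar v(G(n,d))=\frac d{d-2}\log n+\gamma_d+o(1),$$
and $\rho_{G(n,d)}(t)=H_d(t-t_*)+o(1)$ uniformly in $t\ge0$.

Give each node $d$ *ports*. A link occupies one port at each endpoint, and an unused port has rate $0$. Let $\kappa_y\in[0,2/d]$ be the largest value of $(2/d-c)_+$ over the port rates $c$ at $y$. Let $B_\delta=\{y:\kappa_y\ge\delta\}$.

**Theorem 3.** Fix $d\ge3$ and $\delta>0$. Every network of degree at most $d$ on $n\ge3$ nodes satisfies
$$\bar v(P)\ge\frac d{d-2}\log n+\frac{|B_\delta|}{3n}\log\log n-C_{d,\delta}.$$
Consequently, if $\bar v(P)\le t_*+o(\log\log n)$, then all but $o(n)$ nodes have exactly $d$ links, each of rate $2/d+o(1)$.

The method also gives a bound with no error term, for any source rate.

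**Theorem 4.** Suppose the source sends to each node at rate $\mu>0$. For every $n$, every network of degree at most $d$, and every $t\ge0$,
$$1-\rho_P(t)\ge e^{(a-1)\mu t}\Big(\frac{\alpha+\mu}{\alpha+\mu e^{(\alpha+\mu)t}}\Big)^{a}.$$
The same holds if the column sums of $P$, rather than its row sums, are at most $1$.

Theorems 1 and 2 say that the random regular graph is asymptotically optimal for the mean age and for every freshness deadline at once. Theorem 3 says that a competitive network of fixed degree must imitate its degrees and link rates.

The right side in Theorem 4 is the exact value for uniform gossip on the infinite $d$-regular tree. Letting $d\to\infty$ recovers the upper bound of [13]. At $\mu=1/n$, Theorem 4 gives the leading term of Theorem 1 but not the constant $\gamma_d$.

## 4 Comparison with the Regular Tree

Fix a network of degree at most $d$. For functions on arcs, write
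$$\langle f,g\rangle=\frac1n\sum_{xy}p_{xy}f_{xy}g_{xy},\qquad \|f\|_k=\langle1,|f|^k\rangle^{1/k}.$$
The total weight $\langle1,1\rangle$ is at most $1$. Define the mutually adjoint operators
$$(Lb)_{xy}=\sum_{z\ne x}p_{yz}b_{yz}-p_{xy}b_{xy},\qquad (L^*f)_{xy}=\sum_{w\ne y}p_{wx}f_{wx}-p_{xy}f_{xy}.$$

Given $b\ge0$, let $O_y=\sum_zp_{yz}b_{yz}$. For a port $e$ carrying the link $\{x,y\}$, let $s_e=p_{xy}b_{xy}^{d/2}+p_{yx}b_{yx}^{d/2}$. For an unused port, let $s_e=0$. Set
$$\begin{aligned}D_y={}&\sum_xp_{xy}\Big(\alpha b_{xy}^d+\frac2d(b_{xy}O_y)^{d/2}-b_{xy}^{d-1}O_y\Big)\\&+\frac2dO_y^{d/2}\Big(\sum_zp_{yz}b_{yz}^{d/2}-O_y^{d/2}\Big)+\frac12\sum_{e\text{ at }y}\Big(s_e-\frac2dO_y^{d/2}\Big)^2.\end{aligned}\tag{7}$$

**Lemma 1.** For every $b\ge0$, each of the three terms in (7) is nonnegative, and
$$\alpha\|b\|_d^d-\langle b^{d-1},Lb\rangle\ge\frac1n\sum_yD_y.$$

*Proof.* The first term is nonnegative by the weighted AM–GM inequality, since $\alpha+2/d=1$. The second is nonnegative by Jensen's inequality, since $\sum_zp_{yz}\le1$. The third is a sum of squares.

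There are exactly $d$ ports at $y$. Expanding the squares and cancelling gives
$$D_y=\alpha\sum_xp_{xy}b_{xy}^d-O_y\sum_xp_{xy}b_{xy}^{d-1}+\frac12\sum_{e\text{ at }y}s_e^2.$$
On the other hand, $(Lb)_{xy}=O_y-p_{xy}b_{xy}-p_{yx}b_{yx}$, so
$$n\langle b^{d-1},Lb\rangle=\sum_yO_y\sum_xp_{xy}b_{xy}^{d-1}-\sum_{\{x,y\}}\big(p_{xy}b_{xy}^{d-1}+p_{yx}b_{yx}^{d-1}\big)\big(p_{xy}b_{xy}+p_{yx}b_{yx}\big).$$
By Cauchy–Schwarz, the product belonging to a link $e$ is at least $s_e^2$. Each link occupies two ports, so summing the formula for $D_y$ over $y$ proves the claim. ∎

Let $r=d/(d-1)$. Taking $b=f^{r-1}$ in Lemma 1 gives the dual inequality $\langle f^{r-1},L^*f\rangle\le\alpha\|f\|_r^r$ for $f\ge0$. Both inequalities carry over to the nonlinear equations.

**Lemma 2.** Let $\mathcal L$ be $L$ or $L^*$, and let $\mu\ge0$. Suppose $b(t)$ takes values in $[0,1)$, solves $\dot b=(1-b)(\mu+\mathcal Lb)$, and has constant initial value $\beta_0$. Then $\langle1,b(t)\rangle\le\beta(t)$, where
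$$\dot\beta=(1-\beta)(\mu+\alpha\beta),\qquad\beta(0)=\beta_0.$$

*Proof.* Take $k=d$ if $\mathcal L=L$, and $k=r$ otherwise. Let
$$\phi(u)=\int_0^u\frac{s^{k-1}}{1-s}\,ds,$$
and define $\tilde\beta(t)$ by $\phi(\tilde\beta)=\langle1,\phi(b)\rangle$. As a function of $u^k$, $\phi(u)$ is increasing, convex and zero at zero. Jensen's inequality gives $\langle1,b\rangle\le\|b\|_k\le\tilde\beta$. By Lemma 1 or its dual,
$$\frac d{dt}\phi(\tilde\beta)=\langle b^{k-1},\mu+\mathcal Lb\rangle\le\mu\|b\|_k^{k-1}+\alpha\|b\|_k^k\le\tilde\beta^{k-1}(\mu+\alpha\tilde\beta).$$
Thus $\tilde\beta'\le(1-\tilde\beta)(\mu+\alpha\tilde\beta)$ whenever $\tilde\beta>0$. Since $\tilde\beta(0)\le\beta_0$, it follows that $\tilde\beta\le\beta$. ∎

*Proof (Theorem 4).* Use (3) with $\sigma_z(t)=\mu t$. Differentiating gives $\dot b=(1-b)(\mu+L^*b)$ with $b(0)=0$. By (4), Jensen's inequality and Lemma 2,
$$1-\rho_P(t)\ge\exp\Big(-\frac1n\sum_yh_y(t)\Big)\ge\exp\Big(-\mu t-\int_0^t\beta\Big).$$
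The stated formula follows from
$$\mu t+\alpha\int_0^t\beta=-\log(1-\beta(t)),\qquad 1-\beta(t)=\frac{\alpha+\mu}{\alpha+\mu e^{(\alpha+\mu)t}}.$$
If the column sums are at most $1$, then (3) is the system (2) for the network $P^{\mathsf T}$. We then use the case $\mathcal L=L$. ∎

The following corollary will control the randomness at the start of the spread.

**Corollary 1.** For all $\theta,t\ge0$, $\ \mathbb Ee^{-\theta|\mathcal Z_t|}\ge\Psi\big((e^\theta-1)e^{\alpha t}\big)$.

*Proof.* Use (2) with $\sigma_z\equiv\theta$, so that $e^{-h_x(t)}=\mathbb Ee^{-\theta|\mathcal T^x_t|}$. Lemma 2 applies with $\mathcal L=L$, $\mu=0$ and $\beta_0=1-e^{-\theta}$. Since $a\ge1$,
$$\frac1n\sum_xh_x(t)\le\theta+a\log\big(1+\beta_0(e^{\alpha t}-1)\big)\le a\log\big(1+(e^\theta-1)e^{\alpha t}\big).$$
Jensen's inequality gives $1-\frac1n\sum_xe^{-h_x(t)}\le F((e^\theta-1)e^{\alpha t})$. Roots arrive at uniform locations as a Poisson process of rate $1$. Therefore
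$$\mathbb Ee^{-\theta|\mathcal Z_t|}\ge\exp\Big(-\int_0^tF\big((e^\theta-1)e^{\alpha s}\big)\,ds\Big)\ge\Psi\big((e^\theta-1)e^{\alpha t}\big).\qquad∎$$

## 5 Unbalanced Networks

We now show that few particles reach $B_\delta$. This proves Theorem 3 and is also needed for Theorem 1. In this section $C$ may depend on $d$ and $\delta$.

**Lemma 3.** If $b\ge0$ and $y\in B_\delta$, then $\sum_xp_{xy}b_{xy}^d\le CD_y$.

*Proof.* If $O_y=0$, this follows from the first term of (7). Otherwise we may assume $O_y=1$ by homogeneity. Let
$$\chi_1(u)=\alpha u^d+\tfrac2du^{d/2}-u^{d-1},\qquad \chi_2(u)=u^{d/2}-1-\tfrac d2(u-1).$$
The first term of (7) equals $\sum_xp_{xy}\chi_1(b_{xy})$. The second is at least $\frac2d\sum_zp_{yz}\chi_2(b_{yz})$, because $\sum_zp_{yz}(b_{yz}-1)\ge0$ and $d\ge2$.

Both functions $\chi_i$ are nonnegative, positive on $(1,\infty)$, and of order at least $u^{d/2}$ at infinity. Hence $u^{d/2}\le1+\delta/2+C\chi_i(u)$ for all $u\ge0$. Take a port $e$ at $y$ of rate at most $2/d-\delta$. Using the third term of (7) for the lower bound,
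$$\frac2d-\sqrt{2D_y}\le s_e\le\frac2d-\frac\delta2+CD_y.$$
So $D_y\ge1/C$. Finally, $u^d\le C(1+\chi_1(u))$ and $\sum_xp_{xy}\le d$, which give $\sum_xp_{xy}b_{xy}^d\le C(1+D_y)\le CD_y$. ∎

**Lemma 4.** For all $t\ge0$,
$$\nu_t(\mathcal N)\le9e^{\alpha t},\qquad \nu_t(B_\delta)\le C(1+t)^{-1/3}e^{\alpha t}.$$

*Proof.* Let $f(t)=e^{t(L^*-\alpha)}1$ and $b=f^{r-1}$. Lemma 1 gives
$$-\frac1r\frac d{dt}\|f\|_r^r=-\langle b,\dot f\rangle\ge\frac1n\sum_yD_y\ge0.$$
So $\|b\|_d^d=\|f\|_r^r\le1$ at all times, and Hölder's inequality yields $\frac1n\sum_yD_y\le\|\dot f\|_r$.

We bound $\dot f$ by a standard Poisson smoothing argument. Write $L^*-\alpha=2(U-I)$, where $U$ has nonnegative entries. If $N$ is Poisson with mean $2t$, then
$$f(t)=\mathbb E[U^N1],\qquad \dot f(t)=t^{-1}\mathbb E[(N-2t)U^N1].$$
For $t\ge1$ and $\eta=t^{-1/2}$, we have entrywise
$$\mathbb E\big[e^{\pm\eta(N-2t)}U^N1\big]=e^{2t(e^{\pm\eta}-1\mp\eta)}f(te^{\pm\eta})\le e^2f(te^{\pm\eta}).$$
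Since $|u|\le\eta^{-1}(e^{\eta u}+e^{-\eta u})$, it follows that $\|\dot f(t)\|_r\le2e^2t^{-1/2}$.

Let $1_B$ be the indicator of the arcs with head in $B$. By Lemma 3 and $1/r\ge2/3$,
$$\langle1,f(t)\rangle\le1,\qquad \langle1_{B_\delta},f(t)\rangle\le\|1_{B_\delta}f(t)\|_r\le C(1+t)^{-1/3}.\tag{8}$$

Consider the expected number of particles at $x$ with an unborn child at $y$, summed over the $n$ processes $\mathcal T^z_t$. As a function of the arc $xy$, it solves $\dot g=L^*g$ with $g(0)=1$. It therefore equals $e^{\alpha t}f_{xy}(t)$. So the expected number $m_t(B)$ of particles in $B$, starting from a uniform root, satisfies
$$m_0(B)\le1,\qquad \dot m_t(B)=e^{\alpha t}\langle1_B,f(t)\rangle.$$
Since $\nu_t(B)=\int_0^tm_s(B)\,ds$ and $a\le3$, integrating (8) twice proves the lemma. ∎

*Proof (Theorem 3).* For any set $B$ and time $t$,
$$\sum_{y\in B}v(\{y\})\ge t|B|-\int_0^t\nu_s(B)\,ds.$$
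Apply this to $\mathcal N\setminus B_\delta$ with $t=t_*$, and to $B_\delta$ with $t=t_*+\frac13\log\log n$. Both integrals are at most $Cn$ by Lemma 4. Adding the two inequalities proves the bound.

If $\bar v(P)\le t_*+o(\log\log n)$, then $|B_\delta|=o(n)$ for every $\delta$, so $\sum_y\kappa_y=o(n)$. The $dn$ port rates sum to at most $2n$, so their average is at most $2/d$. Hence
$$\sum_{\text{ports}}|c-2/d|\le2d\sum_y\kappa_y=o(n),$$
which gives the last assertion. ∎

## 6 Arbitrary Networks

We split the spread at a time shortly before $t_*$. Corollary 1 controls the first part. The next lemma controls the second part, including saturation.

Fix $A\subseteq\mathcal N$ and let $w(A)=\sum_{x\in A,\,y\notin A}p_{xy}$. Let $\Pi_A$ be the set of walks of positive length that start in $A$ and have no other node in $A$. For a walk $\pi$, let $q_\pi(s)$ be the probability that independent exponential delays along it sum to at most $s$. Let $M_y(s)$ be the sum of $q_\pi(s)$ over the walks in $\Pi_A$ ending at $y$. Put
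$$M=\frac1n\sum_yM_y,\qquad K=\frac1n\sum_y\kappa_yM_y,\qquad Q(s)=\frac{1+s}n\sum_{\pi\in\Pi_A}q_\pi(s)^2.$$

Use (3) with $\sigma_z=\infty$ on $A$ and $\sigma_z=0$ elsewhere, and let $\Lambda=\frac1n\sum_{y\notin A}h_y$. By (4) and Jensen's inequality, the expected fraction of nodes reached from $A$ within time $s$ is at most
$$|A|/n+1-e^{-\Lambda(s)}.\tag{9}$$

**Lemma 5.** For all $s\ge0$,
$$\Lambda(s)\le e^{\alpha s}\Big(\frac{a\,w(A)}n+\int_0^se^{-\alpha u}K(u)\,du\Big)+Q(s),\tag{10}$$
$$\dot\Lambda(s)\le1-e^{-\alpha\Lambda(s)}+K(s)+Q(s)+(1+2s)\frac{|A|}n.\tag{11}$$

*Proof.* For $y\notin A$, $e^{-h_y}$ is the probability that every walk of $\Pi_A$ ending at $y$ has total delay greater than $s$ in the transposed tree. These events are increasing in the delays. By Harris' inequality,
$$h_y\le\sum_{\pi\in\Pi_A\text{ ending at }y}-\log(1-q_\pi).$$
All rates are at most $1$, so $q_\pi\le1-e^{-s}$. The power series of the logarithm then gives $-\log(1-q_\pi)\le q_\pi+(1+s)q_\pi^2$. Therefore
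$$\Lambda\le M+Q,\qquad \frac1n\sum_{y\notin A}\kappa_yh_y\le K+Q.\tag{12}$$

Now grow the walks of $\Pi_A$ forwards as a branching process. Its total birth rate starts at $w(A)$. A birth along $xy$ changes this rate by at most $1-p_{yx}-p_{xy}\le\alpha+\kappa_y$. Taking expectations gives $\dot M\le w(A)/n+\alpha M+K$, with $M(0)=0$. Together with (12), this proves (10).

For (11), note that $\ell_{xy}(s)=p_{xy}s$ when $x\in A$ and $y\notin A$. When $x,y\notin A$, write $g_{xy}=h_x-\ell_{xy}-\ell_{yx}\ge0$. Jensen's inequality applied to (3) gives
$$\dot\Lambda\le\frac{|A|}n+1-\exp\Big(-\frac1n\sum_{x,y\notin A}p_{xy}g_{xy}\Big).$$
Using the row sums and $c_{xy}\le2$,
$$\begin{aligned}\sum_{x,y\notin A}p_{xy}g_{xy}&\le\sum_{x\notin A}h_x-\sum_{x,y\notin A}c_{xy}\ell_{xy}\\&\le\sum_{y\notin A}\sum_x(1-c_{xy})\ell_{xy}+2s|A|\\&\le\sum_{y\notin A}(\alpha+\kappa_y)h_y+2s|A|.\end{aligned}$$
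Now apply (12) and the inequality $1-e^{-u-u'}\le1-e^{-u}+u'$ for $u,u'\ge0$. ∎

*Proof (Theorem 1).* Take any sequence of degrees $d(n)$ and networks, and fix $\tau\in\mathbb R$. We write $o_{\mathbb P}(1)$ for quantities that tend to zero in probability.

**Step 1: choosing the splitting time.** We claim that
$$\varepsilon_n:=\sup_{t\ge t_*/2}e^{-\alpha t}\sum_y\kappa_y\,\nu_t(\{y\})\to0.$$
For any $\delta>0$, the sum is at most $9\delta e^{\alpha t}+\nu_t(B_\delta)$. The set $B_\delta$ is empty unless $d\le2/\delta$, and Lemma 4 covers these finitely many degrees. This proves the claim.

Choose $R\to\infty$ with $R\le t_*/2$ and $R\varepsilon_n\to0$. Let
$$t_1=t_*-R,\qquad A=I_{t_1},\qquad Z=w(A)/n.$$
Since $e^{\alpha t_1}=ne^{-\alpha R}$, we have $\mathbb EZ\le\mathbb E|A|/n\le9e^{-\alpha R}$.

**Step 2: the error terms.** Each walk in $\Pi_A$ extends the real particle at its first node. The first step of the extension leaves $A$, so it does not backtrack and is unborn at time $t_1$. By memorylessness, $\mathbb EM_y(s)\le\nu_{t_1+s}(\{y\})$. Hence
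$$\mathbb EM(s)\le9e^{\alpha(s-R)},\qquad \mathbb EK(s)\le\varepsilon_ne^{\alpha(s-R)}.\tag{13}$$

To bound $Q$, let $u=\alpha/2-1/200$ and $\alpha'=\alpha+1/100$. Since $\alpha\ge1/3$, we have $2u+u^2\ge\alpha'$. Thus $(1+u/p)^2\ge1+\alpha'/p$ for $0<p\le1$. With products taken over the rates $p$ along $\pi$, Chernoff's bound gives
$$q_\pi(s)^2\le e^{2us}\prod\Big(\frac p{p+u}\Big)^2\le e^{2us}\prod\frac p{p+\alpha'}=e^{2us}\int_0^\infty\alpha'e^{-\alpha't}q_\pi(t)\,dt.$$
Summing over $\Pi_A$ and using (13),
$$\mathbb EQ(s)\le Ce^{\alpha(s-R)-s/200}.\tag{14}$$

**Step 3: saturation.** The function $\bar\Lambda(s)=a\log(1+Ze^{\alpha s})$ solves $\bar\Lambda'=1-e^{-\alpha\bar\Lambda}$, and the right side is $\alpha$-Lipschitz on $[0,\infty)$. Also,
$$aZe^{\alpha s}\le\bar\Lambda(s)+a(Ze^{\alpha s})^2.$$
Apply (10) at $s=R/2$. Then apply (11) and Gronwall's inequality on $[R/2,R+\tau]$. This gives
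$$\begin{aligned}e^{-\alpha\tau}(\Lambda-\bar\Lambda)(R+\tau)\le{}&a(Ze^{\alpha R})^2e^{-\alpha R/2}+e^{\alpha R/2}Q(R/2)+\int_0^{R+\tau}e^{\alpha(R-s)}K(s)\,ds\\&+\int_{R/2}^\infty e^{\alpha(R-s)}\Big(Q(s)+(1+2s)\frac{|A|}n\Big)ds.\end{aligned}$$
The first term is $o_{\mathbb P}(1)$, because $Ze^{\alpha R}$ has bounded mean. By (13) and (14), the other terms have total expectation $O(e^{-R/400}+R\varepsilon_n)=o(1)$.

Packets sent by the source after time $t_1$ reach at most $9e^{\alpha(R+\tau)}=O(\sqrt n)$ nodes by time $t_*+\tau$, in expectation. The Markov property and (9) therefore give
$$\frac1n\mathbb E\big[|I_{t_*+\tau}|\ \big|\ A\big]\le F\big(Ze^{\alpha(R+\tau)}\big)+o_{\mathbb P}(1).\tag{15}$$

**Step 4: the random start.** Consider a node $y\in A$ whose real particle is not a root. It is joined to its parent by a link inside $A$ of rate at least $2/d-\kappa_y$, and these links are distinct. If $N_0$ is the number of roots born by time $t_1$, then
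$$w(A)\le|A|-\sum_{\{x,y\}\subseteq A}c_{xy}\le\alpha|A|+\sum_{y\in A}\kappa_y+N_0.$$
The last two terms have expectation at most $\varepsilon_ne^{\alpha t_1}+t_1$. Hence
$$Ze^{\alpha R}\le\alpha e^{-\alpha t_1}|\mathcal Z_{t_1}|+o_{\mathbb P}(1).$$

Insert this in (15) and take expectations, using that $F$ is bounded and $3$-Lipschitz and that the left side is at most $1$. Let $W$ be independent of the process, and recall that $1-F(z)=\mathbb Ee^{-azW}$. We obtain
$$1-\rho_P(t_*+\tau)\ge\mathbb E\exp\big(-We^{\alpha(\tau-t_1)}|\mathcal Z_{t_1}|\big)-o(1).$$
Given $W$, apply Corollary 1 with $\theta=We^{\alpha(\tau-t_1)}$. We have $(e^\theta-1)e^{\alpha t_1}=We^{\alpha\tau}+o_{\mathbb P}(1)$, and $\Psi$ is bounded and $9$-Lipschitz. Therefore
$$\rho_P(t_*+\tau)\le H_d(\tau)+o(1).$$

This bound is uniform in $\tau$, because $\rho_P$ is monotone and the functions $H_d$ are $1$-Lipschitz with uniformly small tails. Lemma 4 gives $\rho_P(t_*+\tau)\le9e^{\alpha\tau}$, and trivially $\rho_P-H_d\le1-H_d$. By dominated convergence,
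$$\int_0^\infty\big(\rho_P(t)-H_d(t-t_*)\big)_+dt=o(1).\tag{16}$$
Since $\int_0^\infty(1-H_d(t-t_*))\,dt=t_*+\gamma_d+o(1)$, the bound on $\bar v(P)$ follows. ∎

## 7 Random Regular Graphs

Let $\mathcal G$ be the event (5). Start with a uniformly random singleton $S_1$. Form $S_{k+1}$ by adding the outer endpoint of a uniformly random edge of $\partial S_k$, or the least unused node if the boundary is empty.

Let $w_k=|\partial S_k|/d$. On the regular tree this would equal $\bar w_k=1+\alpha(k-1)$, and in a connected graph $w_k\le\bar w_k$. Define
$$\omega(x)=(1-x)-(1-x)^{1+\alpha}.$$

**Lemma 6.** Fix $0<\epsilon<1/4$ and let $m=\lceil\epsilon n\rceil$. Then:

1. $\mathbb E\big[\mathbf 1_{\mathcal G}\sum_{k<m}(1/w_k-1/\bar w_k)\big]\le C\epsilon+o(1)$.
2. A.a.s., $w_k\ge n\omega(k/n)-o(n)$ for all $k\le(1-\epsilon)n$.

*Proof.* First suppose $d>\log^3n$. On $\mathcal G$,
$$\frac1{w_k}\le\Big(1+\frac C{\sqrt d}\Big)\Big(\frac1k+\frac1{n-k}\Big).$$
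Both claims follow, since $\bar w_k\le k$ and $\omega(x)=x(1-x)+o(1)$.

Now suppose $d\le\log^3n$. We use a standard switching argument (see [17]). View the graph as a uniformly random simple pairing of half-edges. The probability of the history $S_1,\dots,S_k$ depends only on the pairs inside $S_k$. Given the history and these pairs, the pairing is therefore still uniform.

Suppose the chosen boundary half-edge is paired into the node $y$, and let $\eta$ be another boundary half-edge of $S_k$. If $\eta$ is paired with a half-edge $\xi$ of $y$, choose a half-edge $\zeta$ outside $S_k$, with partner $\zeta'$. Replace the pairs $\eta\xi$ and $\zeta\zeta'$ by $\eta\zeta$ and $\xi\zeta'$.

We exclude the choices in which $\zeta$ belongs to a neighbor of the node of $\eta$, and those in which $\zeta'$ belongs to $y$ or a neighbor of $y$. This excludes at most $3d^2$ choices. Every other choice preserves simplicity, the node $y$, and the pairs inside $S_k$. Each resulting pairing arises in at most $d-1$ ways, one for each possible $\xi$. So $\eta$ is paired into $y$ with probability at most
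$$\frac{d-1}{d(n-k-3d)}.$$

If $J$ other boundary half-edges are paired into $y$, then $w_{k+1}=w_k+\alpha-2J/d$. Since $2(d-1)/d=1+\alpha$,
$$\mathbb E\big[(w_k+\alpha-w_{k+1})_+\,\big|\,\text{history}\big]\le\frac{(1+\alpha)w_k}{n-k-3d}.\tag{17}$$
This also holds when the boundary is empty.

Since $w_k\le k$, (17) gives $\mathbb E(\bar w_k-w_k)_+\le Ck^2/n$ for $k\le n/2$. On $\mathcal G$, both $w_k$ and $\bar w_k$ are at least $k/40$ in this range. Each summand in the first claim thus contributes at most $C/n$.

For the second claim, note that $\omega'(x)=\alpha-(1+\alpha)\omega(x)/(1-x)$. By (17), $X_k=n\omega(k/n)-w_k$ satisfies
$$\mathbb E[X_{k+1}\mid\text{history}]\le\Big(1-\frac{1+\alpha}{n-k}\Big)X_k+O_\epsilon(d/n)$$
for $k\le(1-\epsilon)n$. Hence
$$X_k\prod_{j<k}\Big(1-\frac{1+\alpha}{n-j}\Big)^{-1}-\frac{C_\epsilon dk}n$$
is a supermartingale with increments $O_\epsilon(1)$ and initial value $O(1)$. By Azuma's inequality, a.a.s. $X_k\le n^{2/3}$ throughout this range. ∎

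*Proof (Theorem 2).* Unrolling (1) shows that $\bar v(G)=\mathbb E[u_1\mid G]$, where
$$u_n=1,\qquad u_k=\frac{1+w_ku_{k+1}}{k/n+w_k}.$$
Each $u_k$ is a weighted average of $n/k$ and $u_{k+1}$. Thus $u_k\le n/k$, and $u_k$ is nonincreasing in every $w_j$. Also,
$$u_1\le\sum_{k<m}\frac1{w_k}+u_m,\qquad \sum_{k<m}\frac1{\bar w_k}=a\big(\log(\epsilon n)-\psi(a)\big)+o(1).\tag{18}$$

Let $V(x)=\exp\big(-\int_\epsilon^xs\,ds/\omega(s)\big)$. Unroll the recursion from $m$ to $\lfloor(1-\epsilon)n\rfloor$, where $u_k\le2$. By monotonicity, Lemma 6(2) and Riemann sums, a.a.s.
$$u_m\le\int_\epsilon^{1-\epsilon}\frac{V(x)}{\omega(x)}\,dx+2V(1-\epsilon)+o(1).$$

Substitute $x=F(z)$. Then $dx/\omega(x)=a\,dz/z$ and $V(x)=\Psi(z)/\Psi(z_0)$, where $z_0=F^{-1}(\epsilon)=\alpha\epsilon(1+O(\epsilon))$. Therefore a.a.s.
$$u_m\le a\Big(-\log(\alpha\epsilon)+\int_0^\infty\frac{\Psi(z)-\mathbf 1_{z<1}}z\,dz\Big)+\Delta(\epsilon)+o(1),\tag{19}$$
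where $\Delta(\epsilon)\to0$ as $\epsilon\to0$, uniformly in $d$. On the exceptional event we still have $u_m\le1/\epsilon$.

Combine (6), (18), (19) and Lemma 6(1). Letting $n\to\infty$ and then $\epsilon\to0$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(\bar v(G)-t_*-\gamma_d)\big]\le o(1).$$
By Theorem 1, the quantity in parentheses is at least $-o(1)$ for every graph. Markov's inequality now shows that it tends to zero in probability.

Together with (16), this gives $\int_0^\infty|\rho_G(t)-H_d(t-t_*)|\,dt\to0$ in probability. Since $\rho_G$ is monotone and $H_d$ is $1$-Lipschitz, the convergence is uniform in $t$. ∎

## 8 Remarks

Theorem 1 bounds the average age, and hence also the age of the worst node. It does not hold for every individual node. Under uniform gossip the center of a star has age at most $2$, while its age in $K_n$ is logarithmic. This example also shows that adding edges can increase a node's age, contrary to the monotonicity lemma in [1, Appendix A]. We have not used that lemma.

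Theorem 3 constrains the total rate of a link, but not how that rate is split between the two directions. Some freedom of this kind does occur. For odd $n$, put rate $2/(n-1)$ on each arc of a regular tournament. Every set then has the same incoming rate as in $K_n$, so by (1) the ages are identical.

Several questions remain open. We do not know the exact minimizers for finite $n$, or whether $\log\log n$ is the right order in Theorem 3. Our proofs also rely on a uniform source and on a degree bound at every node. It would be interesting to find the optimum when the source may choose its own rates as well.
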